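# Convexity Saves One Logarithm per Dimension: Minimax Rates for Noninteractive Locally Private Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy is usually deployed with a single message from each user. It has remained open how many users such a protocol needs to minimize a general convex risk in high dimension. For 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$, privacy level $\varepsilon\le1$ and excess risk $\alpha$, we show that the answer is

$$\frac1{\varepsilon^2}\left(\frac{\Theta(1)}{\alpha\,\min\{d,\log(1/\alpha)\}}\right)^{d-1}$$

for every $d\ge5$ and every $\alpha$ below an absolute constant. The hidden constants are absolute, so this determines the minimax excess risk up to a constant factor, jointly in the dimension and the sample size. We also obtain the rate for every smoothness parameter $\beta\ge1$. When $d\ge\log(1/\alpha)$, the same rate governs nonprivate protocols with short messages and the approximate rank of convex Lipschitz functions.

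## 1 Introduction

Local differential privacy allows a server to learn from a population that does not trust it, because each user randomizes her record before sending it (Kasiviswanathan et al., 2011). A basic task in this model is convex risk minimization, which covers support vector machines, logistic regression and quantile regression. Formally, $n$ users hold independent records $z_1,\dots,z_n\sim P$, and the server seeks $\hat\theta$ in a convex set $\Theta\subset\mathbb R^d$ such that

$$F_P(\hat\theta)-\min_{\theta\in\Theta}F_P(\theta)\le\alpha,\qquad F_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z).\tag{1}$$

For Lipschitz losses on the unit ball, private stochastic gradient descent solves (1) with $O(d/(\varepsilon\alpha)^2)$ users (Duchi et al., 2013). However, each user must wait for the messages of earlier users. Deployed systems are typically noninteractive: all messages are sent at once.

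Smith et al. (2017) asked how costly this restriction is. They gave a noninteractive protocol with $\tilde O(C^d\varepsilon^{-2}\alpha^{-(d+1)})$ users. Apart from the constant $C$, this is only one factor of $\alpha$ better than their bound for nonconvex Lipschitz losses. Dagan and Feldman (2020) proved that, at constant $\varepsilon$, every noninteractive protocol needs

$$\min\{\exp(c\,d^{0.16}),\ \exp(c\,\alpha^{-0.19})\}$$

users. For fixed $\alpha$, this lower bound stays bounded as $d$ grows, while the upper bound is exponential in $d$.

In this paper we close the gap for general convex losses. In high dimension the required number of users is exponential in $d$, with a base of order $1/(\alpha\log(1/\alpha))$. Convexity thus improves on the base $1/\alpha$ of grid search by exactly one logarithm.

### 1.1 Related work

Our work concerns noninteractive private learning and linear approximation of convex functions. On the first topic, Smith et al. (2017) also proved lower bounds for protocols that see each loss only near a query point. Wang et al. (2020) reduced the exponent of $1/\alpha$ to $2+d/2$ for losses with eight bounded derivatives, with a prefactor $(Cd^{1/4})^d$. They also avoided exponential dependence on $d$ for generalized linear losses. Daniely and Feldman (2019) and Dagan and Feldman (2020) proved lower bounds through nonadaptive statistical queries. The bound of Dagan and Feldman holds already for generalized linear losses, and we do not improve it for that subclass.

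Edmonds et al. (2020) showed that noninteractive estimation of a family of averages is governed by an approximate factorization norm. Our upper bound follows this principle, and our use of a dual witness in the lower bound is related to theirs. Moment matching along a hidden subspace is familiar from Diakonikolas et al. (2017), and moment matching is also central to Dagan and Feldman (2020).

On the second topic, Gopalan et al. (2024) showed that univariate convex Lipschitz functions have approximate rank $\tilde\Theta(\alpha^{-2/3})$. Smoothing a convex loss by convolution is standard in optimization and statistics (Duchi et al., 2012; Fernandes et al., 2021). Positive kernels with sharp dependence on the dimension go back to Newman and Shapiro (1964). Our new step is to adapt the kernel to the local geometry of the gradient, and to show that few locations need a narrow kernel in many directions.

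### 1.2 Contributions

Our results are as follows.

- **(i)** We give a one-bit protocol that improves the bound of Smith et al. (2017) by a factor $(c\min\{d,\log(1/\alpha)\})^d$. It rests on a structural fact: on a typical small ball, a convex Lipschitz function bends sharply in only $O(d/\log(1/\alpha))$ directions.
- **(ii)** We prove a matching lower bound for all noninteractive protocols. To our knowledge, it is the first lower bound of order $e^{\Omega(d)}$ for this problem at constant accuracy, and it holds even for 1-smooth losses.
- **(iii)** In high dimension, we determine the approximate rank of convex Lipschitz functions and the cost of one-shot learning from short messages, up to a constant in the base of the exponential.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Preliminaries

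We write $|\cdot|$ for the Euclidean norm, $B^k$ for the closed unit ball of $\mathbb R^k$, and $B=B^d$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. No constant depends on $d$.

For $\beta\in[1,\infty]$, let $\mathcal C_\beta$ be the class of convex 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $\beta$-Lipschitz gradient. When $\beta=\infty$, no differentiability is required.

**Definition 2.1 (Noninteractive protocol).** A public seed is drawn independently of the data. Given the seed, each user $i$ independently sends one message from a Markov kernel $Q_i(\cdot\mid z_i)$ with values in a standard Borel space. The server computes $\hat\theta\in\Theta$ from the seed and the messages.

The protocol is *$\varepsilon$-private* if $Q_i(S\mid z)\le e^\varepsilon Q_i(S\mid z')$ for all $i,z,z'$, all measurable $S$ and every seed. It is *$\alpha$-accurate* if, for every $P$, (1) holds with probability at least $2/3$.

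**Definition 2.2 (Factorization and approximate rank).** An *$(\alpha,\Gamma)$-factorization* of $\mathcal C_\beta$ consists of maps $u$ on $\mathcal C_\beta$ and $\Psi$ on $B$, with values in a finite-dimensional Euclidean space, such that

$$|u(f)|\le1,\qquad|\Psi(x)|\le\Gamma,\qquad|f(x)-\langle u(f),\Psi(x)\rangle|\le\alpha$$

for all $f\in\mathcal C_\beta$ and $x\in B$. The *approximate rank* $\operatorname{rank}_\alpha(\mathcal C_\beta)$ is the least dimension of a linear space of bounded functions on $B$ that contains a uniform $\alpha$-approximation of every $f\in\mathcal C_\beta$.

Our rates are expressed through

$$\bar\beta=\min\{\beta,1/\alpha\},\qquad\mathsf N=\frac1{\bar\beta}\left(\frac{\sqrt{\bar\beta/\alpha}}{\min\{d,\log(e\bar\beta)\}}\right)^{d}.\tag{2}$$

Multiplying $\alpha$ or $\beta$ by an absolute constant changes $\mathsf N$ by a factor of at most $C^d$.

## 3 Theory

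We first give the minimax rate under local privacy. We then show that the same quantity controls two problems with no privacy constraint.

### 3.1 Minimax rate

A *problem* is a triple $(\Theta,\mathcal Z,\ell)$, known to everyone, that satisfies the following conditions.

**Assumption 1.** The records are i.i.d. from an arbitrary unknown distribution $P$ on the measurable space $\mathcal Z$.

**Assumption 2.** The set $\Theta\subset B$ is nonempty, closed and convex.

**Assumption 3.** The loss is measurable in $z$, and $\ell(\cdot,z)-\ell(0,z)\in\mathcal C_\beta$ for every $z$.

**Remark 3.1.** Subtracting $\ell(0,z)$ does not affect (1), so we may take $\ell(0,z)=0$. A convex 1-Lipschitz function on $\Theta$ extends to one on $\mathbb R^d$. Hence $\beta=\infty$ covers all convex Lipschitz losses.

Let $n^*=n^*(d,\alpha,\beta,\varepsilon)$ be the least $n$ such that every problem has an $\varepsilon$-private, $\alpha$-accurate noninteractive protocol with $n$ users.

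**Theorem 3.1.** *There are absolute constants $\alpha_0,c,C>0$ such that, for all $d\ge5$, $0<\alpha\le\alpha_0$, $\beta\in[1,\infty]$ and $0<\varepsilon\le1$,*

$$c^d\,\mathsf N\ \le\ \varepsilon^2n^*\ \le\ C^d\,\mathsf N.$$

*The upper bound is attained with one bit per user.*

A factor $C^d$ in the number of users corresponds to a constant factor in the excess risk. Write $\alpha^*(n)=\inf\{\alpha:n^*(d,\alpha,\infty,\varepsilon)\le n\}$ for the minimax excess risk over Lipschitz losses.

**Corollary 3.2.** *For all $d\ge5$, $0<\varepsilon\le1$ and $n\varepsilon^2\ge1$,*

$$\alpha^*(n)\asymp(n\varepsilon^2)^{-\frac1{d-1}}\left(\frac1d+\frac{d}{d+\log(n\varepsilon^2)}\right).$$

**Remark 3.2.** The following heuristic explains the logarithm when $\beta=\infty$. A convex function can have a kink in $m$ directions, at scale $\alpha$, on about an $\alpha^m$ fraction of the ball. Resolving such a kink takes polynomials of degree about $m/\alpha$. These form a space of dimension about $(m/(d\alpha))^d$. The product $\alpha^m(m/(d\alpha))^d$ is largest near $m=\max\{1,d/\log(1/\alpha)\}$. Accordingly, our hard losses depend on this many linear forms of $\theta$.

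### 3.2 Bounds without privacy

When $d\ge\log(1/\alpha)$, fixed powers of $\alpha$ are absorbed by $C^d$. Then $\mathsf N^{1/d}$ is of the order of

$$R=\frac{\sqrt{\bar\beta/\alpha}}{\log(e\bar\beta)}.$$

This base increases in order from $\alpha^{-1/2}$ for 1-smooth losses to $1/(\alpha\log(e/\alpha))$ for nonsmooth ones.

**Theorem 3.3.** *There are absolute constants $\alpha_0,c,C>0$ such that the following holds for $0<\alpha\le\alpha_0$, $d\ge\max\{5,\log(1/\alpha)\}$ and $\beta\in[1,\infty]$.*

*(a) There is a problem on which every $\alpha$-accurate noninteractive protocol with $b$-bit messages, private or not, needs at least $2^{-b}(cR)^d$ users. With one-bit messages, $(CR)^d$ users suffice for every problem.*

*(b) The approximate rank satisfies $(cR)^d\le\operatorname{rank}_\alpha(\mathcal C_\beta)\le(CR)^d$.*

In particular, dropping privacy and allowing $O(d)$ bits per user changes the base only by a constant factor.

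## 4 Discussion

Theorem 3.1 fixes the base of the exponential up to an absolute constant. We have not determined that constant, and our upper bound does not treat $d\le4$. We also make no claim about running time. The hard losses come from a dimension count, so specific losses used in practice may be much easier.

A natural next question is the dimension-uniform rate with a bounded number of rounds. After one round, the relevant domain is a sublevel set of the risk, which may be far from a Euclidean ball. We do not know whether the logarithmic saving survives on such domains.

## Appendix A. Proofs

We begin with notation and the classical results that we use. Let $\kappa_k=\operatorname{vol}(B^k)$, so that $(c/k)^k\le\kappa_k^2\le(C/k)^k$. Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^d$. For a symmetric convex body $K$, write $\|\cdot\|_K$ for its norm and $\|y\|_K^*=\max_{v\in K}v\cdot y$. Fourier transforms use the kernel $e^{-i\omega\cdot x}$, and $Pq$ means $\int q\,dP$. Polynomial factors in $d$ are absorbed into $C^d$.

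A set is *$\rho$-separated* if distinct points are more than $\rho$ apart. In a ball of radius $t$ in $\mathbb R^k$, such a set has at most $(1+2t/\rho)^k$ points. A maximal one is a $\rho$-net and has at least $(t/\rho)^k$ points.

**(F1) John's theorem.** Every convex body $A\subset\mathbb R^k$ satisfies $a+\mathcal E\subset A\subset a+k\mathcal E$ for some point $a$ and centered ellipsoid $\mathcal E$. Every $k$-dimensional normed space has a Euclidean norm with $|g|\le\|g\|\le\sqrt k\,|g|$.

**(F2) Rogers and Shephard (1957).** Every convex body $A\subset\mathbb R^d$ satisfies $\operatorname{vol}(A-A)\le4^d\operatorname{vol}(A)$.

**(F3) The $MM^*$ estimate** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). Let $K$ be a symmetric convex body with $sB\subset K\subset\lambda sB$. There is a symmetric positive definite matrix $T$ with

$$\mathbb E\|T\vartheta\|_K=1,\qquad\mathbb E\|T^{-1}\vartheta\|_K^*\le C\log(e\lambda).$$

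**(F4) Bernstein's inequalities.** If $g$ is bounded and its Fourier transform is supported in $\Lambda B$, then $\|\partial_wg\|_\infty\le\Lambda|w|\,\|g\|_\infty$. If a univariate polynomial $p$ of degree at most $D$ is bounded by 1 on $[-1,1]$, then $|p(t)|\le(|t|+\sqrt{1+|t|^2})^D\le e^{D|t|}$ for all $t\in\mathbb C$.

**(F5) Carl and Pajor (1988), in dual form.** Let $A$ be a linear map from a Euclidean space to $\ell_\infty^N$, and let $k\ge1$. Some subspace of dimension at most $k$ lies within $C\|A\|\sqrt{\log(1+N)/k}$ of every $Au$ with $|u|\le1$.

### A.1 Auxiliary Lemmas

Lemmas A.1–A.6 give the upper bound, and Lemmas A.7–A.9 give the lower bound.

The first lemma combines a Gaussian form of the randomizer of Duchi et al. (2013) with ellipsoidal localization in the style of Nemirovski and Yudin (1983).

**Lemma A.1.** *Let $d\ge2$ and $\alpha,\varepsilon\in(0,1]$. If $\mathcal C_\beta$ has an $(\alpha/64,\Gamma)$-factorization, then every problem has an $\varepsilon$-private, $\alpha$-accurate one-bit protocol with at most $C\Gamma^2d\log d/(\varepsilon\alpha)^2$ users.*

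*Proof.* **Messages.** By the Arzelà–Ascoli theorem, $\mathcal C_\beta$ has a finite $\alpha/64$-net in the uniform norm on $B$. Rounding to this net gives a measurable map $z\mapsto u_z$ with $|\ell(\theta,z)-\langle u_z,\Psi(\theta)\rangle|\le\alpha/32$. After adding one coordinate, we may assume $|u_z|=1$.

The seed consists of independent standard Gaussian vectors $g_i$. User $i$ sends the bit $\zeta_i$ obtained by flipping $\operatorname{sign}\langle g_i,u_{z_i}\rangle$ with probability $1/(1+e^\varepsilon)$. This is $\varepsilon$-private. The variable

$$X_i(\theta)=\sqrt{\pi/2}\,\coth(\varepsilon/2)\,\zeta_i\,\langle g_i,\Psi(\theta)\rangle$$

has mean within $\alpha/32$ of $F_P(\theta)$ and sub-Gaussian norm at most $C\Gamma/\varepsilon$. The server collects all messages at once and then reads them in disjoint batches.

**Localization.** Work in the affine hull of $\Theta$. Let $\theta^*$ minimize $F_P$ on $\Theta$, and put $S(\lambda)=\{\theta\in\Theta:F_P(\theta)\le F_P(\theta^*)+\lambda\}$. Call a point $a$ together with a centered ellipsoid $\mathcal E$ a *$\lambda$-frame* if

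$$a+\mathcal E\subset S(\lambda)\subset a+64d\,\mathcal E.$$

Since $S(2)=\Theta$, (F1) provides a 2-frame.

Given a $\lambda$-frame with $\lambda>\alpha$, cover $a+64d\mathcal E$ by $(Cd)^d$ translates of $\mathcal E/32$. Estimate $F_P$ at those centers that lie in $\Theta$, by averaging $X_i$ over a fresh batch. Suppose that all errors are at most $\lambda/16$. Keep the centers whose estimates are within $\lambda/4$ of the smallest, and let $A$ be their convex hull.

For $x\in S(\lambda)$, put $x'=\frac78\theta^*+\frac1{16}x+\frac1{16}a$. Convexity gives $x'+\mathcal E/16\subset S(\lambda/8)$. Hence some center in $x'+\mathcal E/32$ lies in $S(\lambda/8)$, and that center is kept. It follows that every kept center has excess risk at most $\lambda/8+\lambda/4+2\lambda/16$. Thus $A\subset S(\lambda/2)$.

Let $W=S(\lambda)-S(\lambda)$, which contains $2\mathcal E$. The preceding paragraph gives

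$$W/16\subset(A-A)+\mathcal E/16\subset(A-A)+W/32.$$

Comparing support functions yields $W\subset32(A-A)$. Apply (F1) to $A$ to obtain $a'$ and $\mathcal E'$. Then

$$a'+\mathcal E'\subset S(\lambda/2)\subset a'+W\subset a'+64d\,\mathcal E',$$

so we have a $\lambda/2$-frame.

**Number of users.** Run this step at the levels $\lambda_t=2^{1-t}$ for $0\le t<k$, where $k$ is the first index with $\lambda_k\le\alpha$. Output the last center. If a step is ever undefined, output any point of $\Theta$. A batch of

$$C\Gamma^2(\varepsilon\lambda_t)^{-2}(d\log d+k-t)$$

messages makes the conditional failure probability of step $t$ at most $2^{t-k}/3$. Rounding up is harmless, since linear functions force $\Gamma\ge1/2$. Summing over $t$ proves the lemma. ∎

**Lemma A.2.** *For each of finitely many layers $l$, fix a number $S_l>0$, a finite partition of $B$, and on each cell a space of bounded functions of dimension at most $D_l$. Suppose that every $f\in\mathcal C_\beta$ is within $\alpha$ on $B$ of a sum $\sum_lg_l$ with the following properties. On each cell $A$ of layer $l$, the function $g_l$ belongs to the space of that cell, and $\sum_A\sup_Ag_l^2\le S_l$. Then $\mathcal C_\beta$ has an $(\alpha,\Gamma)$-factorization with $\Gamma=\sum_l\sqrt{D_lS_l}$.*

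*Proof.* Apply (F1) to the uniform norm on each cell, and take the orthogonal sum over the cells of layer $l$. Each point lies in one cell, so $g_l(x)=\langle u_l,\Psi_l(x)\rangle$ with $|u_l|^2\le S_l$ and $|\Psi_l(x)|^2\le D_l$. Rescale so that both bounds equal $\sqrt{D_lS_l}$, and concatenate the layers. Both squared norms are now at most $\Gamma$. Finally, divide $u$ and multiply $\Psi$ by $\sqrt\Gamma$. ∎

In Lemmas A.3–A.5 we take $\beta<\infty$ and $f\in\mathcal C_\beta$. We write $f_a(x)=f(a)+\nabla f(a)\cdot(x-a)$ for the tangent plane at $a$.

**Lemma A.3.** *Let $0<\rho\le1$, let $\mathcal N\subset B$ be $\rho$-separated, and put $e_a=\max_{a+2\rho B}(f-f_a)$. Then $0\le e_a\le2\beta\rho^2$ and*

$$\sum_{a\in\mathcal N}e_a^2\le C^d\beta\rho^{4-d}.$$

*Proof.* The first claim follows from convexity and smoothness. For the second, it suffices to prove $\sum_ae_a\le C^d\rho^{2-d}$.

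Let $\Delta(x)$ be the average of $f$ over $x+4\rho B$, minus $f(x)$. Fix $x\in a+\frac\rho2B$ and put $g=f-f_x\ge0$. For $y\in a+2\rho B$, convexity bounds $g(y)$ by its average over $y+\rho B\subset x+4\rho B$. Hence $g(y)\le4^d\Delta(x)$. For $|w|\le2\rho$,

$$(f-f_a)(a+w)\le f(a+w)+f(a-w)-2f(a)\le g(a+w)+g(a-w).$$

Therefore $e_a\le2\cdot4^d\Delta(x)$.

On any line parallel to $w$, the slope of $f$ increases by at most 2 in total. So the nonnegative function $f(x+w)+f(x-w)-2f(x)$ has integral at most $2|w|^2$ along that line. Integrate over the lines that meet $2B$, and average over $w\in4\rho B$. This gives

$$\int_{2B}\Delta\le16\rho^2\,2^{d-1}\kappa_{d-1}\le C^d\rho^2\kappa_d.$$

The balls $a+\frac\rho2B$ are disjoint subsets of $2B$. Integrating the bound on $e_a$ over them finishes the proof. ∎

The next lemma is the structural statement behind the logarithm. Its first step uses the classical fact that $x\mapsto x+\nabla f(x)$ expands distances.

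**Lemma A.4.** *Let $0<r\le\beta^{-1/2}$, let $\mathcal N\subset B$ be $r$-separated, and put $G_a=\operatorname{conv}\nabla f(a+rB)$. There are subspaces $H_a$, of dimensions $m_a$, such that*

$$\sum_{a\in\mathcal N}\beta^{m_a/4}\le(C/r)^d\tag{3}$$

*and, with $\Pi_a$ the orthogonal projection onto $H_a^\perp$,*

$$\mathbb E\max_{v\in G_a}\,(v-\nabla f(a))\cdot\Pi_a\vartheta\le C\beta^{3/4}r\log(e\beta).\tag{4}$$

*Proof.* Put $s=\sqrt\beta\,r$, so that $r\le s\le1$.

**Total volume.** By convexity and smoothness, every $v\in\nabla f(a+rB)$ satisfies

$$f(x)\ge f(a)+v\cdot(x-a)-s^2/2\qquad\text{for all }x.$$

This inequality is affine in $v$, so it holds on $G_a$. Adding two such inequalities gives $(v-v')\cdot(a-a')\ge-s^2$ for $v\in G_a$ and $v'\in G_{a'}$.

Suppose that $a+G_a+sB$ meets $a'+G_{a'}+sB$. Then $|a-a'|^2\le s^2+2s|a-a'|$, and so $|a-a'|\le3s$. Each point therefore lies in at most $(7s/r)^d$ of these sets. All of them are contained in $3B$, so

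$$\sum_a\frac{\operatorname{vol}(G_a+sB)}{\operatorname{vol}(sB)}\le(21/r)^d.\tag{5}$$

**Choice of the subspace.** Fix $a$ and let $K=G_a-G_a+2sB$. Then $2sB\subset K\subset4\sqrt\beta\,sB$. Take $T$ from (F3), with eigenvalues $t_1,\dots,t_d$. Let $H_a$ be spanned by the eigenvectors with $t_i>s\beta^{1/4}$.

By Markov's inequality, the set $A=TB\cap2K$ has at least half the volume of $TB$. A maximal family of disjoint translates of $A$ with centers in $TB$ lies inside $2TB$, so it has at most $2^{d+1}$ members. The corresponding translates of $2A\subset4K$ cover $TB$. Using (F2), we get

$$\beta^{m_a/4}\le\prod_{i=1}^d\Big(1+\frac{t_i}s\Big)\le\frac{\operatorname{vol}(TB+sB)}{\operatorname{vol}(sB)}\le\frac{2^{d+1}\operatorname{vol}(5K)}{\operatorname{vol}(sB)}\le80^d\,\frac{\operatorname{vol}(G_a+sB)}{\operatorname{vol}(sB)}.$$

Together with (5), this proves (3).

**Width of the remainder.** In the eigenbasis of $T$, we have $\Pi_a=s\beta^{1/4}T^{-1}D$ for a diagonal matrix $D$ with entries in $[0,1]$. Such a matrix is a convex combination of diagonal sign matrices, each of which preserves the law of $\vartheta$. Hence

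$$\mathbb E\|\Pi_a\vartheta\|_K^*\le s\beta^{1/4}\,\mathbb E\|T^{-1}\vartheta\|_K^*\le C\beta^{3/4}r\log(e\beta).$$

Since $G_a-\nabla f(a)\subset K$, this proves (4). ∎

**Lemma A.5.** *Let $\alpha\le\alpha_0$ and $1\le\beta\le1/\alpha$. Put*

$$h=\sqrt{\alpha/\beta},\qquad L=\log(e\beta),\qquad M=\min\{d,L\},$$

*and let $0<r\le hM$. Then Lemma A.4 applies. For each $a\in\mathcal N$, there is a polynomial $p_a$ of degree at most $\lceil24(d+m_aM)\rceil$ with $|f-p_a|\le C\alpha$ on $a+rB$.*

*Proof.* Lemma A.4 applies because $\sqrt\beta\,r\le\sqrt\alpha\log(e/\alpha)\le1$ when $\alpha_0$ is small. Write $m=m_a$.

**Extension.** Let $f^*$ be the convex conjugate of $f$, and set

$$\tilde f(x)=\max_{v\in G_a}\{v\cdot x-f^*(v)\}.$$

The function $f^*$ is $1/\beta$-strongly convex. Hence $\tilde f$ is convex and $\beta$-smooth, and its gradient lies in $G_a$ everywhere. It equals $f$ on $a+rB$.

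**Kernel.** The density proportional to $(\sin(t/4)/t)^4$ has variance 12, and its characteristic function vanishes outside $[-1,1]$. Take $k$ independent coordinates with this density, divide by $\sqrt{12k}$, and apply a uniformly random orthogonal matrix. The resulting vector $Y_k$ is rotation invariant and has $\mathbb E|Y_k|^2=1$. Its characteristic function vanishes outside $4kB^k$.

Regard $Y_m$ as a vector in $H_a$, with $Y_0=0$. Let $Y_d'$ be an independent vector with the law of $Y_d$, and define

$$Z=hY_m+r\,\Pi_aY_d',\qquad g(x)=\mathbb E\tilde f(x+Z).$$

**Bias.** Jensen's inequality gives $g\ge\tilde f$. For the reverse direction, bound the effect of $hY_m$ by smoothness and that of $r\Pi_aY_d'$ by (4). Both vectors are centered, so

$$g-\tilde f\le\frac{\beta h^2}2+C\beta^{3/4}r^2L\le\frac\alpha2+C\alpha\,\beta^{-1/4}L^3\le C\alpha.$$

**Degree.** The characteristic function of $Z$ vanishes outside $\Lambda B$, where $\Lambda=4m/h+4d/r$. Note that $\Lambda r\le4(d+mM)$.

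For $|w|\le r$, the function $\partial_wg-\nabla f(a)\cdot w$ is bounded by $\beta r^2$, and its Fourier transform is supported in $\Lambda B$. Let $D=\lceil24(d+mM)\rceil$, so that $D\ge2e\Lambda r$. By (F4), the Taylor polynomial of $g$ of degree $D$ at $a$ has error at most

$$\beta r^2\frac{(\Lambda r)^D}{(D+1)!}\le\alpha M^2\,2^{-D}\le\alpha$$

on $a+rB$. We take $p_a$ to be this polynomial. ∎

**Lemma A.6.** *For $d\ge5$, $\alpha\le\alpha_0$ and $\beta\in[1,\infty]$, the class $\mathcal C_\beta$ has an $(\alpha,\Gamma)$-factorization with $\Gamma^2\le C^d\alpha^2\mathsf N$.*

*Proof.* By the observation after (2), it suffices to achieve error $C\alpha$. If $\beta>1/\alpha$, replace $f$ by its Moreau envelope $\min_y\{f(y)+|x-y|^2/(2\alpha)\}$, shifted to vanish at 0. This function belongs to $\mathcal C_{1/\alpha}$ and is within $\alpha$ of $f$. So we may assume $\beta\le1/\alpha$ and use the notation of Lemma A.5.

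Choose $k$ with $r=2^{-k}\in(hM/2,hM]$. For $0\le j\le k$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $B$, with $\mathcal N_0=\{0\}$. For $x\in B$, let $a_k(x)$ be the point of $\mathcal N_k$ nearest to $x$. Let $a_{j-1}(x)$ be the point of $\mathcal N_{j-1}$ nearest to $a_j(x)$. Ties are broken by a fixed rule. Then $|x-a_j(x)|\le2^{1-j}$. We apply Lemma A.2 with two kinds of layers.

**Affine layers.** Layer 0 is the tangent plane $f_0$, which is bounded by 1 on $B$. For $1\le j\le k$, layer $j$ is $f_{a_j(x)}(x)-f_{a_{j-1}(x)}(x)$. It is affine on each cell $\{a_j(x)=a\}$.

On that cell it is bounded by $\max\{e_a,e_{a'}\}$. Here $a'$ is the parent of $a$, and $e_a,e_{a'}$ come from Lemma A.3 at their respective scales. Each parent has at most $5^d$ children. So layer $j$ satisfies

$$D_jS_j\le C^d\beta\,2^{j(d-4)}.$$

These layers sum to $f_{a_k(x)}(x)$.

**Polynomial layers.** For each $m\in\{0,\dots,d\}$, add a layer with the cells $\{a_k(x)=a\}$ and the polynomials of degree at most $\lceil24(d+mM)\rceil$. This space has dimension

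$$D_m'\le C^d(1+mM/d)^d.$$

On the cell of $a$, the layer equals $p_a-f_a$ if $m_a=m$ and $e_a>\alpha$, and it is zero otherwise. Its absolute value there is at most $Ce_a$. With these layers added, the error is at most $C\alpha$ everywhere.

By (3), at most $(C/r)^d\beta^{-m/4}$ cells have $m_a=m$. Combining this with the two bounds of Lemma A.3, we may take

$$S_m'=C^d\beta r^{4-d}\min\{1,\beta^{1-m/4}\}.$$

If $m<8$, then $(1+mM/d)^d\le8^d$ because $M\le d$. If $m\ge8$, then $\beta^{1-m/4}\le\beta^{-m/8}$, while

$$(1+mM/d)^d\le8^de^{mL/8}=8^d(e\beta)^{m/8}.$$

In both cases $D_m'S_m'\le C^d\beta r^{4-d}$.

**Summation.** Since $d\ge5$, the contributions of the affine layers grow geometrically in $j$. Lemma A.2 therefore gives $\Gamma^2\le C^d\beta r^{4-d}$. Finally, $\beta h^4=\alpha^2/\beta$ and $M^4\le C^d$, so

$$\Gamma^2\le C^d\alpha^2\beta^{-1}(hM)^{-d}=C^d\alpha^2\mathsf N.\qquad∎$$

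We now turn to the lower bound.

**Lemma A.7.** *There is an absolute constant $\eta\in(0,1)$ with the following property. For all $1\le m\le d$, there are a $C^2$ function $\psi$ supported in $2B^m$, with $\|\nabla^2\psi\|_{\rm op}\le1/2$, and a signed measure $\mu$ on $(d/m)B^m$ of total variation 1, such that*

$$\int\partial_1\psi\,d\mu\ge\eta,\qquad|\hat\mu(\omega)|^2\le(e|\omega|/m)^{d-m}\quad\text{for all }\omega\ne0.$$

*Proof.* Let $\chi(w)=c_0w_1(1-|w|^2)_+^3$, where the absolute constant $c_0\le1/2$ is chosen so that $\|\nabla^2\chi\|_{\rm op}\le1/2$. Then $|\nabla\chi|\le1/2$ and $\partial_1\chi(0)=c_0$. Fix an integer $D$ with $e^22^{-D}<c_0/2$, and put $\delta=2^{-D-3}$.

A maximal $2\delta$-separated set $\{w^{(k)}\}\subset B^m$ has at least $2^{(D+2)m}$ points. The polynomials of degree at most $Dm$ on $\mathbb R^m$ form a space of dimension at most $2^{(D+1)m}$. Hence some nonzero vector $(\lambda_k)$ satisfies

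$$\sum_k\lambda_k\,p(w^{(k)})=0\qquad\text{whenever }\deg p\le Dm.\tag{6}$$

With the convention $\operatorname{sign}0=1$, define

$$\psi(w)=\delta^2\sum_k\operatorname{sign}(\lambda_k)\,\chi\big((w-w^{(k)})/\delta\big).$$

The summands have disjoint supports. So $\psi$ has the required support and Hessian bound. Moreover, $|\partial_1\psi|\le\delta/2$ and $\partial_1\psi(w^{(k)})=c_0\delta\operatorname{sign}(\lambda_k)$.

Put $\eta=c_0\delta/2$. Suppose that a polynomial $p$ of degree at most $d$ is within $\eta$ of $\partial_1\psi$ on $(d/m)B^m$. Then $|p|\le\delta$ on that ball. For $w\in B^m$, (F4) bounds $|p(tw)|$ by $\delta e^{2m}$ on the complex circle $|t|=2$. By Cauchy's estimate, the homogeneous part of $p$ of degree $j$ is at most $\delta e^{2m}2^{-j}$ on $B^m$.

Truncating $p$ at degree $Dm$ therefore changes it by less than $\eta$ on $B^m$. The truncated polynomial has the strict sign $\operatorname{sign}(\lambda_k)$ at every $w^{(k)}$, which contradicts (6).

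So no such $p$ exists. The Hahn–Banach and Riesz theorems now give a measure $\mu$ of total variation 1 that annihilates all polynomials of degree at most $d$ and has $\int\partial_1\psi\,d\mu\ge\eta$. Taylor's formula for the exponential gives

$$|\hat\mu(\omega)|\le\min\Big\{1,\frac{(d|\omega|/m)^d}{d!}\Big\}\le\min\{1,e|\omega|/m\}^d.$$

This implies the stated bound. ∎

**The hard problem.** Fix a finite $\beta\ge1$ and a number $h>0$ with $\beta h\le1/8$. Put

$$L=\log(e\beta),\qquad M=\min\{d,L\},\qquad m=\lceil d/L\rceil.$$

Then $d/m\le M\le\beta$ and $\beta^m\le\beta e^d$. Take $\psi$ and $\mu$ from Lemma A.7, and let $s_\mu=d\mu/d|\mu|\in\{\pm1\}$.

Let $o_1,\dots,o_J$ be a maximal $4h$-separated subset of $(2\beta)^{-1}B^m$, so that $J\ge(8\beta h)^{-m}$. On $\mathbb R^m$, let $\phi(t)=\beta|t|^2/4$ for $|t|\le1/\beta$, and $\phi(t)=|t|/2-1/(4\beta)$ otherwise. For $\tau\in\{\pm1\}^J$, define

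$$\phi_\tau(t)=\phi(t)+\beta h^2\sum_{j=1}^J\tau_j\,\psi\big((t-o_j)/h\big).$$

The added terms have disjoint supports inside the region where $\nabla^2\phi=(\beta/2)I$. Each has Hessian norm at most $\beta/2$ and gradient norm at most $\beta h$. So $\phi_\tau$ is convex, 1-Lipschitz and $\beta$-smooth.

Let $\Theta=B$. A record is $z=(V,y,\tau)$, where $V$ is an $m\times d$ matrix with orthonormal rows and $y\in2B^m$. Its loss is

$$\ell(\theta,z)=\phi_\tau(V\theta-y).$$

For $x\in\frac12B$ and $\sigma\in\{\pm1\}$, the distribution $P_{x,\sigma}$ is generated as follows.

1. Draw a uniformly random $m$-dimensional subspace of $\mathbb R^d$. Let the rows of $U$ be a measurably chosen orthonormal basis of it, starting with the normalized projection of the first coordinate vector $\mathbf e_1$. Then $U\mathbf e_1=(\gamma,0,\dots,0)^\top$, where $\gamma$ is the length of that projection.
2. Independently draw a uniform sign $\xi$, a uniform index $I\in\{1,\dots,J\}$, and $W\sim|\mu|$.
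3. Set $V=\xi U$, $y=Vx-o_I-hW$ and $\tau_I=\sigma\xi s_\mu(W)$. The other coordinates of $\tau$ are independent uniform signs.

We also use a reference distribution $P_0$. Under it, $V$, $y$ and $\tau$ are independent, $V$ has the law above, and $y$ and $\tau$ are uniform.

**Lemma A.8.** *For every $x\in\frac12B$ and $\theta\in B$, the excess risks of $\theta$ under $P_{x,+}$ and $P_{x,-}$ sum to at least $\eta^2\beta h^2/3$.*

*Proof.* The signs $\tau_j$ with $j\ne I$ average out. So the risk under $P_{x,\sigma}$ at $x+t$ is $A(t)+\sigma A'(t)$, where

$$A(t)=\mathbb E\,\phi(\xi Ut+o_I+hW),\qquad A'(t)=\beta h^2\,\mathbb E\Big[\xi\int\psi(w+\xi Ut/h)\,\mu(dw)\Big].$$

The function $A$ is convex and even, so it is minimized at 0. Hence the two risks always sum to at least $2A(0)$.

We have $\mathbb E\gamma^2=m/d$ and $\mathbb E\gamma^4=\frac{m(m+2)}{d(d+2)}\le3(m/d)^2$. Hölder's inequality then gives $\mathbb E\gamma\ge\sqrt{m/(3d)}$. Therefore

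$$A'(0)=0,\qquad\partial_1A'(0)=\beta h\,\mathbb E\gamma\int\partial_1\psi\,d\mu\ge\eta\beta h\sqrt{m/(3d)}.$$

Along $\mathbf e_1$, each risk has second derivative at most $\beta\,\mathbb E\gamma^2=\beta m/d$. The step $t=-\sigma\eta h\sqrt{d/(3m)}\,\mathbf e_1$ has length at most $1/2$. It reaches a point of $B$ with risk at most $A(0)-\eta^2\beta h^2/6$. Adding the bounds for the two signs proves the claim. ∎

**Lemma A.9.** *Let $x$ be uniform on $\frac12B$. Every bounded measurable $q$ satisfies*

$$\mathbb E_x\,(P_{x,+}q-P_{x,-}q)^2\le\mathcal I\cdot P_0q^2,\qquad\text{where }\mathcal I=\beta\,(ChM)^d.$$

*Proof.* Let $q_j(V,y)=\mathbb E_\tau[\tau_jq(V,y,\tau)]$, where $\tau$ is uniform, and extend $q_j$ by zero to $|y|>2$. Put $g_V(t)=J^{-1}\sum_jq_j(V,t-o_j)$. The inequalities of Jensen and Bessel give

$$\mathbb E\|g_V\|_2^2\le\frac1J\sum_j\mathbb E\|q_j(V,\cdot)\|_2^2\le\frac{2^m\kappa_m}J\,P_0q^2.\tag{7}$$

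Let $\Delta(x)=P_{x,+}q-P_{x,-}q$ on $\frac12B$, and $\Delta(x)=0$ elsewhere. On $\frac12B$, the construction gives

$$\Delta(x)=2\,\mathbb E\Big[\xi\int g_V(Vx-hw)\,\mu(dw)\Big].$$

Multiply by $\Delta(x)$ and integrate. The image of $\Delta(x)\,dx$ under $V$ has Fourier transform $\hat\Delta(V^\top\omega)$. So Plancherel's identity on $\mathbb R^m$ gives

$$\|\Delta\|_2^2=\frac2{(2\pi)^m}\,\mathbb E\Big[\xi\int\hat g_V(\omega)\,\hat\mu(h\omega)\,\overline{\hat\Delta(V^\top\omega)}\,d\omega\Big].$$

The row space of $V$ is uniformly distributed. Polar coordinates therefore give the standard identity (see Solmon, 1976)

$$\mathbb E\int_{\mathbb R^m}|\hat\Delta(V^\top\omega)|^2\,|\omega|^{d-m}\,d\omega=\frac{m\kappa_m}{d\kappa_d}\,(2\pi)^d\,\|\Delta\|_2^2.$$

By the Cauchy–Schwarz inequality and Lemma A.7,

$$\|\Delta\|_2^2\le C^d\Big(\frac hm\Big)^{d-m}\frac{\kappa_m}{\kappa_d}\,\mathbb E\|g_V\|_2^2.$$

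Divide by $\operatorname{vol}(\frac12B)$ and insert (7). Since $(\kappa_m/\kappa_d)^2\le C^dd^d/m^m$ and $J^{-1}\le(8\beta h)^m$, we obtain

$$\mathbb E_x\Delta(x)^2\le C^d\Big(\frac{hd}m\Big)^d\beta^m\,P_0q^2.$$

The lemma follows from $d/m\le M$ and $\beta^m\le\beta e^d$. ∎

### A.2 Proof of Theorem 3.1

The upper bound follows by applying Lemma A.6 at accuracy $\alpha/64$ and then Lemma A.1.

For the lower bound, put $c_1=\eta^2/3072$ and assume $\alpha\le c_1$. Use the hard problem with parameters

$$\beta'=\min\{\beta,c_1/\alpha\},\qquad h=\sqrt{48\alpha/(\eta^2\beta')}.$$

Then $\beta'\ge1$, $\beta'h\le1/8$ and $c_1\bar\beta\le\beta'\le\bar\beta$. Consequently $\mathcal I\le C^d/\mathsf N$.

By Lemma A.8, the two excess risks sum to at least $16\alpha$. So no point has excess risk at most $\alpha$ under both $P_{x,+}$ and $P_{x,-}$. For an $\alpha$-accurate protocol, the two laws of the seed and messages are thus at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$, for every $x$.

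Now fix the seed, a user $i$ and a reference record $z_0$. By privacy, we can write

$$Q_i(d\nu\mid z)=(1+q_\nu(z))\,Q_i(d\nu\mid z_0),$$

where $q$ is jointly measurable and $e^{-\varepsilon}\le1+q_\nu\le e^\varepsilon$. In particular, $|q_\nu|\le2\varepsilon$. The Kullback–Leibler divergence between the two laws of this user's message is at most their $\chi^2$-divergence, which is at most

$$e\int(P_{x,+}q_\nu-P_{x,-}q_\nu)^2\,Q_i(d\nu\mid z_0).$$

By Lemma A.9, its average over $x$ is at most $4e\varepsilon^2\mathcal I$. The messages are independent given the seed, so the divergences add. Hence $4en\varepsilon^2\mathcal I\ge2/9$, which gives $n\varepsilon^2\ge c^d\mathsf N$. ∎

### A.3 Proof of Corollary 3.2

Let $\beta=\infty$ and $M(\alpha)=\min\{d,\log(e/\alpha)\}$. Then $\mathsf N=M^{-1}(\alpha M)^{-(d-1)}$ with $1\le M\le d$. So Theorem 3.1 states that

$$(\varepsilon^2n^*)^{1/(d-1)}\asymp\frac1{\alpha M(\alpha)}\qquad\text{for }\alpha\le\alpha_0.$$

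Put $\rho=(n\varepsilon^2)^{1/(d-1)}\ge1$, and for $A>0$ consider

$$\alpha=\frac A{\rho\min\{d,\log(e\rho)\}}.$$

If $A\le1$, then $\rho\alpha M(\alpha)\le A(2+\log(1/A))$. Hence $n<n^*$ when $A$ is a small absolute constant.

If $A\ge1$ and $\alpha\le\alpha_0$, then $\rho\alpha M(\alpha)\ge A/(1+\log A)$. Hence $n\ge n^*$ when $A$ is a large absolute constant. If instead $\alpha>\alpha_0$, we use the trivial bound $\alpha^*(n)\le2$.

Thus $\alpha^*(n)\asymp1/(\rho\min\{d,\log(e\rho)\})$, which is the stated rate. ∎

### A.4 Proof of Theorem 3.3

Since $\alpha\ge e^{-d}$, we have $(cR)^d\le\mathsf N\le(CR)^d$, and fixed powers of $\alpha$ can be absorbed into the constants.

**(a)** The upper bound is Theorem 3.1 with $\varepsilon=1$.

For the lower bound, take the problem of Section A.2 and replace $P_{x,\sigma}$ by $(1-\alpha)P_{x,\sigma}+\alpha P_0$. The risk under $P_0$ varies by at most 2 on $B$. So the two excess risks now sum to at least $(1-\alpha)16\alpha-4\alpha>2\alpha$. As before, the divergence between the transcript laws must be at least $2/9$.

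Fix the seed and a user $i$, and put $q_\nu(z)=Q_i(\{\nu\}\mid z)\in[0,1]$. The $\chi^2$-divergence between the two laws of this user's message is at most

$$\sum_\nu\frac{(P_{x,+}q_\nu-P_{x,-}q_\nu)^2}{\alpha\,P_0q_\nu}.$$

By Lemma A.9, a message with $P_0q_\nu=0$ contributes nothing for almost every $x$. Since $q_\nu^2\le q_\nu$, the same lemma bounds the average of the sum by $2^b\mathcal I/\alpha$. Hence $n\ge c\,\alpha2^{-b}/\mathcal I\ge2^{-b}(cR)^d$.

**(b)** Suppose that a space of dimension $k$ approximates $\mathcal C_\beta$ within $\alpha$. The approximants are bounded by 2 on $B$. Lemma A.2, with one layer and one cell, gives an $(\alpha,2\sqrt k)$-factorization. By Lemma A.1, every problem then has a 1-private, $64\alpha$-accurate protocol with $Ckd\log d/\alpha^2$ users. After decreasing $\alpha_0$, the lower bound of Theorem 3.1 yields $k\ge(cR)^d$.

Conversely, take the $(\alpha/3,\Gamma)$-factorization of Lemma A.6 and an $\alpha/3$-net $\mathcal X\subset B$ with at most $(9/\alpha)^d$ points. The map $u\mapsto(\langle u,\Psi(x)\rangle)_{x\in\mathcal X}$ has norm at most $\Gamma$. By (F5), the image of the unit ball is within $\alpha/3$ of a subspace of dimension at most

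$$C\Gamma^2\alpha^{-2}\,d\log(9/\alpha)\le(CR)^d.$$

Extend each vector of this subspace to $B$ by using its value at the nearest point of $\mathcal X$. Every $f\in\mathcal C_\beta$ is 1-Lipschitz, so it is within $\alpha$ of the resulting space. ∎
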